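# A SHORT CONVERGENCE PROOF FOR THE ENTROPIC APPROXIMATION OF ROBUST EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main stability and convergence theorems of Liu and Xu for the entropic approximation of regularized semi-infinite complementarity constraints. The regularized problem is assumed feasible, its data are continuous on compact sets, and the sampling distribution has full support. The proof rests on two facts: the entropic feasible sets are nested, and a compact set of infeasible points is excluded from the sampled problem by the signs of finitely many sample means. Convergence of the optimal values and solutions follows, with exponential probability bounds and without growth or Lipschitz conditions. A strictly feasible optimal solution is required only when the entropic parameter is held fixed. Under an error bound, a tail condition and Lipschitz continuity of the objective, we also recover the quantitative estimate of the optimal value from Markov's inequality.

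**Key words.** Entropic risk measure, semi-infinite complementarity constraints, nested feasible sets, sample average approximation.

**AMS subject classifications.** 90C15, 90C31, 90C33, 90C34.

## 1. Introduction

Consider the semi-infinite program

$$\text{(RMPSICC)}\qquad \begin{array}{ll}\min\limits_{x\in X_+} & f(x)\\ \text{s.t.} & g_j(x,t)\ge 0,\quad x_jg_j(x,t)\le\tau,\quad \forall t\in T,\ j=1,\dots,n,\end{array}\tag{1.1}$$

where $X_+:=X\cap\mathbb R^n_+$ with $X\subset\mathbb R^n$ compact, $T$ is a compact metric space, $f$ and $g$ are continuous, and $\tau\ge0$ is fixed. This is the Scholtes regularization [9] of a program with the robust complementarity constraint $0\le x\perp g(x,t)\ge0$, $t\in T$. To treat all the constraints alike, put

$$h_j(x,t):=-g_j(x,t),\qquad h_{n+j}(x,t):=x_jg_j(x,t)-\tau,\qquad j=1,\dots,n.$$

Liu and Xu [6] choose a Borel probability measure $P$ with support $T$ and a parameter $\gamma>0$, and replace (1.1) by

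$$\text{(EA-RMPSICC)}\qquad \begin{array}{ll}\min\limits_{x\in X_+} & f(x)\\ \text{s.t.} & \frac1\gamma\ln\mathbb E_P\big[e^{\gamma h_j(x,t)}\big]\le0,\quad j=1,\dots,2n.\end{array}\tag{1.2}$$

They then draw an independent sequence $t^1,t^2,\dots$ from $P$, form the empirical measure $P_N$ of its first $N$ terms, and solve

$$\text{(SAA-EA-RMPSICC)}\qquad \begin{array}{ll}\min\limits_{x\in X_+} & f(x)\\ \text{s.t.} & \frac1\gamma\ln\mathbb E_{P_N}\big[e^{\gamma h_j(x,t)}\big]\le0,\quad j=1,\dots,2n.\end{array}\tag{1.3}$$

Their main result justifies this scheme in two parts. The first [6, Theorem 3.1] says that (1.2) converges to (1.1) as $\gamma\to\infty$, with an error estimate. The second [6, Theorem 3.2] says that (1.3) converges to (1.2) almost surely and at an exponential rate, and to (1.1) when both $N$ and $\gamma$ tend to infinity.

The proofs in [6] proceed by approximating the constraint functions uniformly. The first part rests on a uniform estimate for the entropic risk measure, derived separately for discrete and continuous distributions. The second rests on a general lemma on sample average approximation (SAA). That lemma invokes a uniform law of large numbers, a stability result for generalized equations and a uniform large deviation theorem, and then obtains the rate in five steps from two growth conditions.

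Several related results are known. Error bounds for integral entropy functions in semi-infinite programming appear in [12], and the analogous scheme based on CVaR is studied in [1]. Wang and Ahmed [11] and Lew, Bonalli and Pavone [5] analyze SAA for fixed expectation constraints, also through uniform estimates of the sampling error. The nonconvex scenario method, which is formally (1.3) with $\gamma=\infty$, is treated in [2, 8]. We know of no other proof of the two theorems of [6].

Our proof does not estimate the error in the constraint functions. The three problems share one objective, so it is enough that an approximate feasible set retains one optimal solution and avoids one compact set: the points that are at least as good as the optimum but far from every optimal solution. The contributions are as follows.

- **From (1.2) to (1.1).** Convergence follows because the feasible sets are compact and nested. The error estimate, under the error bound, tail and Lipschitz conditions used in [6], follows from one application of Markov's inequality, whatever the type of distribution.
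- **From (1.3) to (1.2).** If (1.2) has a strictly feasible optimal solution, we need only that finitely many sample means have the right sign. This gives the exponential rate directly, and almost sure convergence as a consequence. The three external theorems above and the growth and Lipschitz conditions are not used.
- **From (1.3) to (1.1).** The sampled feasible sets are nested too, so the joint limit reduces to a single value of $\gamma$. We need neither strict feasibility nor any relation between $N$ and $\gamma$.

The tools are classical. Monotonicity of the entropic risk measure is well known [4]. Bounding a violation probability through an exponential moment constraint is the idea of the Bernstein approximation [7]. Our sampling lemma combines Wald's covering argument [10] with Chernoff's bound [3]. What we add is their arrangement, and we prove each in the form required. The applications in [6, Sections 4 and 5] are not considered here.

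We write $\mathcal F_\infty$, $\mathcal F_\gamma$, $\mathcal F^N_\gamma$ for the feasible sets of (1.1), (1.2), (1.3). Their solution sets are $X_\infty$, $X_\gamma$, $X_\gamma^N$ and their optimal values are $v_\infty$, $v_\gamma$, $v_\gamma^N$. We assume throughout that $\mathcal F_\infty\ne\emptyset$, which is implicit in the error bound assumed in [6]. The Euclidean distance from $x$ to a set $A$ is $d(x,A)$, the deviation of $A$ from $A'$ is $\mathbb D(A,A'):=\sup_{x\in A}d(x,A')$, the Hausdorff distance is $\mathbb H$, and $\overline{\lim}$ denotes the outer limit of sets. Finally,

$$\omega(r):=\max\{|f(x)-f(y)|:\ x,y\in X_+,\ \|x-y\|\le r\},$$

so that $\omega(r)\to0$ as $r\downarrow0$.

## 2. Entropic feasible sets

For a Borel probability measure $Q$ on $T$ and $0<\gamma<\infty$, let

$$\mathcal F_\gamma(Q):=\big\{x\in X_+:\ \mathbb E_Q[e^{\gamma h_j(x,t)}]\le1,\ j=1,\dots,2n\big\}.$$

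Then $\mathcal F_\gamma=\mathcal F_\gamma(P)$ and $\mathcal F^N_\gamma=\mathcal F_\gamma(P_N)$. These sets and $\mathcal F_\infty$ are compact, since each $h_j$ is continuous on the compact set $X_+\times T$. Markov's inequality gives

$$P\{t:\ h_j(x,t)>s\}\le e^{-\gamma s}\qquad\text{for all }x\in\mathcal F_\gamma,\ s\in\mathbb R,\ j=1,\dots,2n.\tag{2.1}$$

PROPOSITION 2.1. **(Nesting of the feasible sets)**

*(i) For every $Q$ and $0<\lambda\le\gamma<\infty$, we have $\mathcal F_\infty\subseteq\mathcal F_\gamma(Q)\subseteq\mathcal F_\lambda(Q)$.*

*(ii) A compact set $B\subseteq X_+$ that is disjoint from $\mathcal F_\infty$ is disjoint from $\mathcal F_\lambda$ for some finite $\lambda$.*

*Proof.* Part (i). The first inclusion is immediate. The second follows from Jensen's inequality $\mathbb E_Q[e^{\lambda h_j}]\le(\mathbb E_Q[e^{\gamma h_j}])^{\lambda/\gamma}$.

Part (ii). Suppose that $x\in\mathcal F_k$ for all $k=1,2,\dots$. For each $s>0$, the open set $\{t:h_j(x,t)>s\}$ has measure zero by (2.1), and so is empty because $P$ has support $T$. Hence $x\in\mathcal F_\infty$. The decreasing compact sets $B\cap\mathcal F_k$ therefore have empty intersection, and one of them must be empty. ■

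By part (i), all three problems are feasible, so their solution sets are nonempty and compact.

## 3. Stability and convergence analysis

For $\gamma\in(0,\infty]$ and $r>0$, define the compact set

$$B_\gamma(r):=\{x\in X_+:\ f(x)\le v_\gamma,\ d(x,X_\gamma)\ge r\}.$$

A point of $\mathcal F_\gamma$ with $f(x)\le v_\gamma$ belongs to $X_\gamma$. Thus

$$B_\gamma(r)\cap\mathcal F_\gamma=\emptyset.\tag{3.1}$$

All the limits in this section come from the following observation.

LEMMA 3.1. **(Location of the minimizers)** *Let $\gamma\in(0,\infty]$ and $r>0$. If a compact set $A\subseteq X_+$ meets $X_\gamma$ and is disjoint from $B_\gamma(r)$, then*

$$\mathbb D(\operatorname{argmin}_Af,\ X_\gamma)\le r,\qquad 0\le v_\gamma-\min\nolimits_Af\le\omega(r).$$

*Proof.* Let $x$ minimize $f$ on $A$. Since $A$ meets $X_\gamma$, we have $f(x)\le v_\gamma$. Since $x\notin B_\gamma(r)$, there is $y\in X_\gamma$ with $\|x-y\|<r$. Then $v_\gamma-f(x)=f(y)-f(x)\le\omega(r)$. ■

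### 3.1. Stability with respect to $\gamma$

Write $H_j(x):=\max_{t\in T}h_j(x,t)$ and $(a)_+:=\max(a,0)$.

THEOREM 3.1. **(Convergence of (1.2) to (1.1))**

*(i) We have $\lim_{\gamma\to\infty}v_\gamma=v_\infty$ and $\overline{\lim}_{\gamma\to\infty}X_\gamma\subseteq X_\infty$.*

*(ii) Let $C>0$, $\epsilon>0$ and $\delta\in(0,1)$. Assume, for all $x\in X_+$, the error bound*

$$d(x,\mathcal F_\infty)\le C\sum_{j=1}^{2n}(H_j(x))_+\tag{3.2}$$

*and, for each $j$, the tail condition*

$$P\{t:\ h_j(x,t)>H_j(x)-\epsilon\}\ge\delta\quad\text{whenever}\quad H_j(x)-\min_{t\in T}h_j(x,t)>2\epsilon.\tag{3.3}$$

*Then, for every finite $\gamma>0$,*

$$\mathbb H(\mathcal F_\gamma,\mathcal F_\infty)\le C\Delta_\gamma,\qquad\text{where }\ \Delta_\gamma:=4n\epsilon+\frac{2n}\gamma|\ln\delta|.$$

*If $f$ is also Lipschitz on $X_+$ with modulus $L$, then $0\le v_\infty-v_\gamma\le LC\Delta_\gamma$.*

This contains [6, Theorem 3.1] with the same constants, our $\delta$ being the $\delta(\epsilon)$ of that paper. Conditions (3.2) and (3.3) are assumed there for part (i) as well. One sign needs care. For $j\le n$, the tail condition is printed in [6, Proposition 3.2] for $g_j$, but its proof applies the condition to $-g_j$, as in (3.3). Example 3.1 below shows that the printed sign has to be corrected.

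*Proof.* Part (i). Fix $r>0$. By (3.1) and Proposition 2.1, for all large $\gamma$ the set $\mathcal F_\gamma$ contains $X_\infty$ and is disjoint from $B_\infty(r)$. Lemma 3.1 gives $\mathbb D(X_\gamma,X_\infty)\le r$ and $|v_\gamma-v_\infty|\le\omega(r)$ for these $\gamma$. Both claims follow, since $r$ is arbitrary and $X_\infty$ is closed.

Part (ii). Fix $x\in\mathcal F_\gamma$ and $j$. If $H_j(x)-\min_th_j(x,t)>2\epsilon$, then (3.3) and (2.1) give $\delta\le e^{-\gamma(H_j(x)-\epsilon)}$. Otherwise $e^{\gamma(H_j(x)-2\epsilon)}\le\mathbb E_P[e^{\gamma h_j(x,t)}]\le1$. In either case

$$H_j(x)\le2\epsilon+\frac1\gamma|\ln\delta|.$$

We finish as in [6]. By (3.2), $d(x,\mathcal F_\infty)\le C\Delta_\gamma$. Together with $\mathcal F_\infty\subseteq\mathcal F_\gamma$, this bounds the Hausdorff distance. Taking $x\in X_\gamma$ and a point $y\in\mathcal F_\infty$ nearest to $x$, we get $0\le v_\infty-v_\gamma\le f(y)-f(x)\le LC\Delta_\gamma$. ■

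EXAMPLE 3.1. Let $n=1$, $X=[0,1]$, $T=\{0,1\}$, $P\{1\}=e^{-10}$, $\tau=1$, $f(x)=x$ and $g(x,t)=x-t$. Then $\mathcal F_\infty=\{1\}$, $v_\infty=1$, and we may take $C=L=1$. Both $g$ and $xg$ are maximal at $t=0$, so the tail conditions for these two functions hold with $\delta=1/2$ for every $\epsilon$. For $\gamma=10$ and $\epsilon=0.1$, however, $v_\gamma=\frac1{10}\ln(2-e^{-10})<0.07$, whereas $LC\Delta_\gamma<0.54$. The estimate therefore fails if the condition is placed on $g$ instead of $-g$.

### 3.2. Convergence of the sample average approximation

We say that an assertion about $t^1,\dots,t^N$ holds *with exponential confidence* if there are $c,\alpha>0$ such that, for every $N$, it holds outside an event of probability at most $ce^{-\alpha N}$. This property is preserved under finite conjunctions. By the Borel–Cantelli lemma, it implies that with probability one (w.p.1) the assertion holds for all large $N$.

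LEMMA 3.2. **(Exclusion of a compact set by sampling)**

*(i) If $Z:T\to\mathbb R$ is continuous and $\mathbb E_P[Z]>0$, then $\mathbb E_{P_N}[Z]>0$ with exponential confidence.*

*(ii) If $0<\gamma<\infty$ and a compact set $B\subseteq X_+$ is disjoint from $\mathcal F_\gamma$, then $B\cap\mathcal F^N_\gamma=\emptyset$ with exponential confidence.*

*Proof.* Part (i). Since $Z$ is bounded, the function $m(s):=\mathbb E_P[e^{-sZ}]$ is differentiable, with $m(0)=1$ and $m'(0)=-\mathbb E_P[Z]<0$. Choose $s>0$ with $m(s)<1$. By Markov's inequality and independence,

$$\operatorname{Prob}\{\mathbb E_{P_N}[Z]\le0\}\le\mathbb E\big[e^{-s(Z(t^1)+\dots+Z(t^N))}\big]=m(s)^N.$$

Part (ii). Each $x\in B$ violates a constraint of $\mathcal F_\gamma$. So there are $j$ and $\eta>0$ for which

$$Z_x(t):=e^{\gamma h_j(x,t)}-1-\eta$$

has positive mean under $P$. By uniform continuity, $x$ has an open neighborhood $U_x$ in $X_+$ such that

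$$e^{\gamma h_j(y,t)}-1\ge Z_x(t)\qquad\text{for all }y\in U_x,\ t\in T.$$

Thus $\mathbb E_{P_N}[Z_x]>0$ implies $U_x\cap\mathcal F^N_\gamma=\emptyset$. Cover $B$ by finitely many $U_x$ and apply part (i) to the corresponding $Z_x$. ■

THEOREM 3.2. **(Convergence of (1.3) to (1.2) and to (1.1))**

*(i) Fix $0<\gamma<\infty$, and assume that some $x^*\in X_\gamma$ satisfies the $2n$ inequalities in (1.2) strictly. Then for each $r>0$, with exponential confidence,*

$$\mathbb D(X^N_\gamma,X_\gamma)\le r,\qquad|v_\gamma^N-v_\gamma|\le\omega(r).\tag{3.4}$$

*Moreover, w.p.1,*

$$\overline{\lim_{N\to\infty}}X^N_\gamma\subseteq X_\gamma,\qquad\lim_{N\to\infty}v^N_\gamma=v_\gamma.$$

*(ii) With no strict feasibility assumption, for each $r>0$ there is a finite $\lambda$ such that, with exponential confidence,*

$$\mathbb D(X^N_\gamma,X_\infty)\le r,\qquad|v^N_\gamma-v_\infty|\le\omega(r)\qquad\text{simultaneously for all }\gamma\in[\lambda,\infty).\tag{3.5}$$

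*Moreover, w.p.1,*

$$\overline{\lim_{N,\gamma\to\infty}}X^N_\gamma\subseteq X_\infty,\qquad\lim_{N,\gamma\to\infty}v^N_\gamma=v_\infty.$$

The almost sure limits are parts (i) and (ii) of [6, Theorem 3.2], and the assumption on $x^*$ is its condition (b). Its conditions (a), (c) and (d) are not needed. Its final assertion, the exponential rate, is the first inequality in (3.4). The target set in that assertion is printed as $X(\gamma)$, which we read as $X_\gamma$. The corresponding rate for the target $X_\infty$ and large $\gamma$ is given by (3.5).

*Proof.* Part (i). Apply Lemma 3.2(i) to the $2n$ functions $1-e^{\gamma h_j(x^*,\cdot)}$, and Lemma 3.2(ii) to $B_\gamma(r)$, as (3.1) permits. With exponential confidence, $\mathcal F^N_\gamma$ contains $x^*$ and is disjoint from $B_\gamma(r)$. Lemma 3.1 now gives (3.4).

Part (ii). By (3.1) and Proposition 2.1(ii), $B_\infty(r)$ is disjoint from $\mathcal F_\lambda$ for some finite $\lambda$. By Lemma 3.2(ii), it is disjoint from $\mathcal F^N_\lambda$ with exponential confidence. For every sample, Proposition 2.1(i) gives

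$$X_\infty\subseteq\mathcal F^N_\gamma\subseteq\mathcal F^N_\lambda\qquad\text{for all }\gamma\in[\lambda,\infty).$$

So whenever $\mathcal F_\lambda^N$ is disjoint from $B_\infty(r)$, Lemma 3.1 applies to all these sets $\mathcal F^N_\gamma$ at once. This proves (3.5).

For the limits in both parts, apply the Borel–Cantelli lemma with $r=1/k$, $k=1,2,\dots$. Outside one null set, for each $k$, the relevant estimate (3.4) or (3.5) holds for all large $N$. The limits follow because $\omega(1/k)\to0$ and the sets $X_\gamma$ and $X_\infty$ are closed. ■

We close with a comparison of the two approaches to the joint limit. The range of $e^{\gamma h_j}$ can grow exponentially with $\gamma$, so the constants in an SAA estimate for one fixed problem, such as [6, Lemma 3.1], depend on $\gamma$. A further argument is then needed to let $N$ and $\gamma$ grow together. In the proof above, the sample is examined only at the single value $\lambda$, and the nesting accounts for every larger $\gamma$.
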